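# The Model Consistency Window of Dual Ascent for Low-Complexity Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Early stopping turns dual gradient descent into a regularization method for linear inverse problems. The stopped iterate is called model consistent if it shares the low-complexity structure (support, jump set, rank) of the ground truth. Gao, Molinari, Villa and Liang proved model consistency near a prescribed stopping time, under a nondegeneracy condition and a smallness condition. We replace both conditions by one criterion, which is sufficient and, up to its boundary case, necessary for every convex partly smooth regularizer. The noise moves the dual iterate along an explicit half-line, and the model is recovered while this half-line runs inside the set of dual certificates. For the standard regularizers and noise level $\delta$, we locate the last consistent iteration, which has order $\delta^{-1}$, up to $O(\delta^{-1/2})$. Under Gaussian noise the probability of recovery tends to a solid angle, which is $1$ if the noiseless dual limit is nondegenerate and at most $1/2$ otherwise. We also obtain an explicit noise threshold, and model consistency of the accelerated method for every fixed inertial parameter $\theta>2$.

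**Key words.** Early stopping, dual gradient descent, partial smoothness, model consistency, dual certificates.

## 1 Introduction

Many reconstruction tasks in imaging and signal processing ask for a vector $w^\dagger\in\mathbb R^p$, given a matrix $X\in\mathbb R^{n\times p}$ and data

$$y_\delta=Xw^\dagger+\varepsilon,\qquad \|\varepsilon\|\le\delta .$$

If $X$ has a kernel or is badly conditioned, these data do not determine $w^\dagger$ stably, and prior information is needed.

### 1.1 Regularization

The prior is usually encoded by a convex function $R$, such as the $\ell_1$-norm, the $\ell_{1,2}$-norm, total variation or the nuclear norm. Variational regularization minimizes a weighted sum of $R$ and a data-fit term. Iterative regularization runs an algorithm for the constrained problem and stops before it fits the noise. We study *dual gradient descent* (DGD) for $R_\alpha=R+\frac\alpha2\|\cdot\|^2$, with $\alpha>0$ and $0<\gamma\le\alpha/\|X\|^2$:

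$$v^0=0,\qquad w^k=\operatorname{prox}_{R/\alpha}(-X^\top v^k/\alpha),\qquad v^{k+1}=v^k+\gamma(Xw^k-y_\delta).\tag{1.1}$$

The iterates for $\varepsilon=0$ carry the subscript $0$, and $v^\dagger$ denotes the limit of $v_0^k$.

### 1.2 Model consistency

The vectors with the same structure as $w^\dagger$ form a manifold $\mathcal M$, and $w^k$ is *model consistent* if $w^k\in\mathcal M$. The main theorem of Gao, Molinari, Villa and Liang [1, Theorem 4.2] concerns a partly smooth $R$ and $\gamma=\alpha/\|X\|^2$. It assumes:

- **(H1)** $z^\dagger:=-X^\top v^\dagger\in\operatorname{ri}\partial R_\alpha(w^\dagger)$.
- **(H2)** The stopping time $k_\delta=c_\delta/\delta$ has order $1/\delta$ and satisfies $\alpha c_\delta/\|X\|<r_0$, where $r_0$ is the radius of an identification neighbourhood (see Remark 4.3).

It concludes that, for small $\delta$, consistency holds on some interval around $k_\delta$. This leaves open whether the assumptions are necessary and where the interval ends. Two further limitations are pointed out in [1]. The proof gives no explicit admissible noise level, and its accelerated version needs an inertial parameter that grows as $\delta\to0$.

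### 1.3 Related work

**Iterative regularization.** Error bounds of order $\delta^{1/2}$ for DGD and its acceleration are proved in [2]. Regularizers that are not strongly convex are treated in [3]. For the $\ell_1$-norm, DGD is the linearized Bregman iteration, whose linear convergence is due to Lai and Yin [4]. Our derivation of a dual error bound follows the method of Zhou and So [5].

**Model consistency.** For variational regularization, Vaiter, Peyré and Fadili [6] give a sufficient condition, a near converse and an $O(\delta)$ error bound. Upper bounds of $1/2$ on the recovery probability [7] and Gaussian formulas for its limit [8] are also known in that setting.

For iterative methods, the closest work besides [1] is that of Osher, Ruan, Xiong, Yao and Yin [9]. They prove sign consistency for the $\ell_1$-norm under the irrepresentable condition. A linear drift of the dual variable along the projected noise already appears there, for paths that stay in the true support from the start. Here the path may first visit other models, the manifold may be curved, and we prove a converse.

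Identification without nondegeneracy is studied in [10] and, more recently, in [11]. Those works identify a set that is in general larger than $\mathcal M$.

### 1.4 Contribution of this work

Define the sets of certificates and of nondegenerate certificates by

$$S=\{v:-X^\top v\in\partial R_\alpha(w^\dagger)\},\qquad S^\circ=\{v:-X^\top v\in\operatorname{ri}\partial R_\alpha(w^\dagger)\}.$$

Let $T$ be the tangent space of $\mathcal M$ at $w^\dagger$, and let $P$ be the orthogonal projector onto $L=(XT)^\perp$. We show that model consistency is decided by the point

$$\hat v^k=v^\dagger-\gamma k\,P\varepsilon .\tag{1.2}$$

- For $k\to\infty$ with $k\delta^2\to0$, the iterate $w^k$ is consistent if $\hat v^k$ tends to a point of $S^\circ$. It is inconsistent if $\hat v^k$ tends to a point outside $S$ (Theorem 4.1). Neither (H1) nor (H2) is assumed.
- Under a Lipschitz condition satisfied by all four regularizers of [1], the criterion holds with a quantitative margin (Theorem 4.4). This gives the end of the consistency window and the limiting probability of recovery (Corollaries 4.5 and 4.6).
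- The accelerated method is model consistent for every fixed inertial parameter $\theta>2$, under the analogous criterion (Theorem 4.7).
- Under (H1), we give an explicit noise threshold and an entry time independent of $\delta$. The discrepancy principle returns a consistent iterate with error $O(\delta)$ after $O(\log(1/\delta))$ steps (Theorem 5.1).

**Paper organization.** Section 2 recalls partial smoothness, and Section 3 collects estimates for the dual problem and the algorithms. Section 4 proves the consistency results. Section 5 bounds the regularization error, and Section 6 works out a degenerate example.

## 2 Mathematical background

### 2.1 Notation and definitions

We use standard convex analysis [12]. The closed unit ball is $\mathbb B$, and $\operatorname{ri}$ denotes the relative interior. The function $R$ is proper, convex and lower semicontinuous. Thus $\nabla R_\alpha^*$ is $1/\alpha$-Lipschitz, and $w=\nabla R_\alpha^*(z)$ if and only if $z\in\partial R_\alpha(w)$. The letter $C$ denotes constants that may change between lines but do not depend on $\delta$ or on the iteration index.

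### 2.2 Partial smoothness

Following [13], $R$ is *partly smooth* at $w^\dagger$ relative to $\mathcal M$ if $\partial R(w^\dagger)\ne\emptyset$ and:

- near $w^\dagger$, the set $\mathcal M$ is a $C^2$ manifold and $R|_{\mathcal M}$ is $C^2$;
- the affine hull of $\partial R(w^\dagger)$ is a translate of $T^\perp$;
- $\partial R$ is continuous at $w^\dagger$ along $\mathcal M$.

We assume this throughout. Then $R_\alpha$ has the same properties. Moreover,

$$\|P_{T^\perp}(w-w^\dagger)\|\le C\|w-w^\dagger\|^2\qquad\text{for all }w\in\mathcal M.\tag{2.1}$$

This follows from $C^2$ smoothness near $w^\dagger$ and is trivial away from $w^\dagger$.

Theorem 4.4 and its corollaries use one more condition.

**Condition (L).** $R$ is finite near $w^\dagger$, and there is $\lambda\ge0$ such that, for $w$ near $w^\dagger$,

$$\partial R(w)\subset\partial R(w^\dagger)+\lambda\|w-w^\dagger\|\mathbb B,$$

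and, if in addition $w\in\mathcal M$,

$$\partial R(w^\dagger)\subset\partial R(w)+\lambda\|w-w^\dagger\|\mathbb B .$$

The $\ell_1$-norm and the total variation $\|Dw\|_1$ satisfy (L) with $\lambda=0$. For the $\ell_{1,2}$-norm and the nuclear norm, let $B^\circ$ be the dual unit ball. Near $w^\dagger$ we have $\partial R(w)\subset E(w)+\Pi(w)B^\circ$, with equality on $\mathcal M$, where:

- For the $\ell_{1,2}$-norm, $E(w)$ normalizes the blocks active in $w^\dagger$ and vanishes elsewhere. The map $\Pi(w)$ projects onto the other blocks.
- For the nuclear norm, $E(w)=UV^\top$ and $\Pi(w)Z=(\mathrm{Id}-UU^\top)Z(\mathrm{Id}-VV^\top)$. Here $U,V$ contain the leading $\operatorname{rank}(w^\dagger)$ singular vectors of $w$.

In both cases $E$ and $\Pi$ are smooth near $w^\dagger$, in the second because of the singular value gap. Hence (L) holds.

**Finite identification.** Part i) below is due to Hare and Lewis [14]. We prove it together with the quantitative form that we need.

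**Lemma 2.1.**

i) If $\bar z\in\operatorname{ri}\partial R_\alpha(w^\dagger)$, then $\nabla R_\alpha^*(z)\in\mathcal M$ for all $z$ near $\bar z$.

ii) Under (L), there is $c_*>0$ with the following property. If $0<\varrho\le1$, $\ \bar z+\varrho(\mathbb B\cap T^\perp)\subset\partial R_\alpha(w^\dagger)$ and $\|z-\bar z\|\le c_*\varrho$, then $\nabla R_\alpha^*(z)\in\mathcal M$.

*Proof.* Suppose that $z$ is close to $\bar z$ and $w=\nabla R_\alpha^*(z)\notin\mathcal M$. Let $\bar w$ be a nearest point to $w$ in $\mathcal M$. Then $\|\bar w-w^\dagger\|\le2\|z-\bar z\|/\alpha$, and $\nu=(w-\bar w)/\|w-\bar w\|$ is normal to $\mathcal M$ at $\bar w$. Monotonicity gives

$$\langle z-z',\nu\rangle\ge0\qquad\text{for all }z'\in\partial R_\alpha(\bar w).\tag{2.2}$$

If i) fails, take such points with $z\to\bar z$ and $\nu\to\bar\nu\in T^\perp$. For a small $\varrho>0$ we have $\bar z+\varrho\bar\nu\in\partial R_\alpha(w^\dagger)$. By continuity along $\mathcal M$, we can choose $z'\to\bar z+\varrho\bar\nu$. Then (2.2) gives $-\varrho\ge0$, a contradiction.

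For ii), a small $c_*$ ensures $\|P_{T^\perp}\nu\|^2\ge1/2$. By (L), some $z'\in\partial R_\alpha(\bar w)$ lies within $2(1+\lambda/\alpha)c_*\varrho$ of $\bar z+\varrho P_{T^\perp}\nu$. The left side of (2.2) is then at most $\varrho\big((3+2\lambda/\alpha)c_*-\frac12\big)$, which is negative for small $c_*$. ∎

## 3 Iterative regularization

From now on we assume the source condition $S\ne\emptyset$. We also assume that $X$ is onto. This loses nothing: the component of $y_\delta$ in $\ker X^\top$ does not affect the primal iterates, so $\mathbb R^n$ may be replaced by the range of $X$.

**Dual problem.** Put $W(v)=\nabla R_\alpha^*(-X^\top v)$ and

$$\psi(v)=R_\alpha^*(-X^\top v)+\langle Xw^\dagger,v\rangle+R_\alpha(w^\dagger).$$

By the Fenchel–Young inequality, $\psi\ge0$, and its zero set is $S$. Its gradient $\nabla\psi(v)=-X(W(v)-w^\dagger)$ is $1/\gamma$-Lipschitz. Smoothness of $R_\alpha^*$ gives

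$$\psi(u)\ge\psi(v)+\langle\nabla\psi(v),u-v\rangle+\tfrac\alpha2\|W(u)-W(v)\|^2.\tag{3.1}$$

In particular, $\psi(u)\ge\frac\alpha2\|W(u)-w^\dagger\|^2$.

Noiseless DGD is gradient descent on $\psi$, so its limit $v^\dagger\in S$ exists. Since the affine hull of $\partial R_\alpha(w^\dagger)$ is $z^\dagger+T^\perp$, we have $S\subset v^\dagger+L$, and $S^\circ$ is open in $v^\dagger+L$. A segment from a point of $S$ to a point of $S^\circ$ lies in $S^\circ$, except possibly for its first endpoint.

Let $Q=\mathrm{Id}-P$ and $\eta=P\varepsilon$. Up to a constant, the noisy dual objective is

$$\phi(v)=f(v)+\langle\eta,v-v^\dagger\rangle,\qquad\text{where }f(v)=\psi(v)+\langle Q\varepsilon,v-v^\dagger\rangle .$$

The function $f$ vanishes on $S$ and satisfies (3.1). Since $\nabla\phi=\nabla f+\eta$, the descent lemma gives

$$f(v-\gamma\nabla\phi(v))\le f(v)-\tfrac\gamma2\|\nabla f(v)\|^2+\tfrac\gamma2\|\eta\|^2.\tag{3.2}$$

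The next lemma shows that the curvature of $\mathcal M$ and the noise component $Q\varepsilon$ have only second-order effects.

**Lemma 3.1.** There are $\kappa,c_0,\delta_0,\mu>0$ such that:

i) If $W(v)\in\mathcal M$, then $\|P\nabla\psi(v)\|\le\frac{\kappa\alpha}2\|W(v)-w^\dagger\|^2\le\kappa\psi(v)$.

ii) If $\delta\le\delta_0$, then $f(v)\ge\frac12\psi(v)-c_0(1+\|v-v^\dagger\|)\delta^2$ for all $v$.

iii) If $\|v-v^\dagger\|\le1$, then $\psi(v)\ge\frac\mu2\|Q(v-v^\dagger)\|^2$.

iv) If $S$ is bounded, then $\nabla\psi(v)\to0$ implies $\operatorname{dist}(v,S)\to0$.

*Proof.* Part i) follows from (2.1), because $PX$ vanishes on $T$.

For ii) and iii), parametrize $\mathcal M$ by a $C^2$ map $\chi(h)=w^\dagger+h+O(\|h\|^2)$, with $h\in T$ small. The function

$$h\mapsto R_\alpha(\chi(h))-R_\alpha(w^\dagger)-\langle z^\dagger,\chi(h)-w^\dagger\rangle$$

is $C^2$, nonnegative and zero at $0$. It is therefore $O(\|h\|^2)$.

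Given a small $q\in XT$, choose $h\in T$ with $Xh=q$ and $\|h\|\le C\|q\|$. With $z=-X^\top v$, the definition of the conjugate gives

$$\psi(v)\ge\langle z,\chi(h)-w^\dagger\rangle-R_\alpha(\chi(h))+R_\alpha(w^\dagger)\ge\langle z-z^\dagger,\chi(h)-w^\dagger\rangle-C\|h\|^2.$$

Hence, for all $v$ and all sufficiently small $q\in XT$,

$$\psi(v)+\langle q,v-v^\dagger\rangle\ge-C(1+\|v-v^\dagger\|)\|q\|^2.$$

Taking $q=2Q\varepsilon$ proves ii). Taking $q=-\mu Q(v-v^\dagger)$ with $\mu$ small proves iii).

For iv), let $m_a>0$ be the minimum of $\psi$ over the points at distance $a>0$ from $S$. If $\operatorname{dist}(v,S)\ge a$, convexity along the segment from $v$ to its projection on $S$ gives

$$\|\nabla\psi(v)\|\ge\psi(v)/\operatorname{dist}(v,S)\ge m_a/a.\qquad∎$$

**Dual gradient descent.** Iteration (1.1) reads $w^k=W(v^k)$ and $v^{k+1}=v^k-\gamma g^k$, where $g^k=\nabla\phi(v^k)=y_\delta-Xw^k$. The map $\mathrm{Id}-\gamma\nabla\psi$ is nonexpansive and fixes $S$. Consequently $\|v_0^k-s\|$ is nonincreasing for every $s\in S$, and

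$$\|g^{k+1}\|\le\|g^k\|,\qquad\|v^k-v_0^k\|\le\gamma k\delta,\qquad\|v_0^k-v^\dagger\|\le2\operatorname{dist}(v_0^k,S).\tag{3.3}$$

We also use a known type of potential inequality for gradient descent; see for instance [15].

**Lemma 3.2.** For any starting point, any $u\in\mathbb R^n$ and $k=m+N$ with $m,N\ge0$,

$$\|v^k-u\|^2+2\gamma N\big(\phi(v^k)-\phi(u)\big)+\gamma^2N^2\|g^k\|^2\le\|v^m-u\|^2.\tag{3.4}$$

*Proof.* Smoothness and convexity give

$$\phi(v^k)-\phi(v^{k+1})\ge\gamma\langle g^{k+1},g^k\rangle+\tfrac\gamma2\|g^k-g^{k+1}\|^2=\tfrac\gamma2\big(\|g^k\|^2+\|g^{k+1}\|^2\big).$$

Expanding the square and using $\langle g^k,v^k-u\rangle\ge\phi(v^k)-\phi(u)$, we obtain

$$\|v^{k+1}-u\|^2+2\gamma\big(\phi(v^{k+1})-\phi(u)\big)+\gamma^2\|g^{k+1}\|^2\le\|v^k-u\|^2.$$

By these two inequalities, passing from $N$ to $N+1$ increases the left side of (3.4) by at most $\gamma^2N(N+1)(\|g^{k+1}\|^2-\|g^k\|^2)\le0$. ∎

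Taking $u=v^\dagger$ and using $\phi(v)\ge-\delta\|v-v^\dagger\|$ gives, for $N\ge1$,

$$\|g^{m+N}\|^2\le\delta^2+\frac{\|v^m-v^\dagger\|^2}{\gamma^2N^2}.\tag{3.5}$$

**Accelerated dual gradient descent.** The accelerated method (ADGD) of [1] has a parameter $\theta>2$. It starts from $v^0=u^{-1}=0$ and iterates

$$r^k=W(v^k),\quad u^k=v^k+\gamma(Xr^k-y_\delta),\quad w^k=W(u^k),\quad v^{k+1}=u^k+\tfrac{k-1}{k+\theta}(u^k-u^{k-1}).\tag{3.6}$$

For $\varepsilon=0$, the results of Chambolle and Dossal [16] show that $u_0^k$ converges to some $u^\dagger\in S$ and that

$$\sum_k k\big(\psi(u_0^k)+\|u_0^k-u_0^{k-1}\|^2\big)<\infty.\tag{3.7}$$

## 4 Model consistency of iterative regularization

While $\hat v^k$ lies in $S$, it nearly minimizes $f$, and this lets $v^k$ follow it. Conversely, a consistent iterate can fit almost none of $\eta$. Since residuals decrease, all earlier residuals must then be nearly as large as $\|\eta\|$. We will see that this forces $v^k$ to be close to $\hat v^k$. As $v^k$ is always close to $S$, so is $\hat v^k$.

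### 4.1 Model consistency of DGD

**Theorem 4.1 (Criterion for model consistency).** Let $R$ be partly smooth at $w^\dagger$ relative to $\mathcal M$, and let $S\neq\emptyset$. As $\delta\to0$, consider noise vectors $\|\varepsilon\|\le\delta$ and stopping times $k=k_\delta$ such that

$$k\to\infty,\qquad k\delta^2\to0,\qquad\hat v^k\to\hat v .$$

Then $w^k\to w^\dagger$, and the following hold for all sufficiently small $\delta$.

i) If $\hat v\in S^\circ$, then $w^k\in\mathcal M$.

ii) If $\hat v\notin S$, then $w^k\notin\mathcal M$. If moreover $S$ is bounded, then $w^\ell\notin\mathcal M$ for every $\ell\ge k$.

The set $S$ is bounded whenever $R$ is finite near $w^\dagger$. The proof rests on the next proposition, in which

$$\omega_k=\sqrt k\,\delta+\min_{0\le m\le k}\big(\|v_0^m-v^\dagger\|+m\delta\big).$$

**Proposition 4.2.** For every $\Lambda>0$ there is $C$ such that the following hold whenever $\|\varepsilon\|\le\delta\le\delta_0$, $\ 1\le k\le\delta^{-2}$ and $\gamma k\|\eta\|\le\Lambda$.

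a) $\|v^k\|+k\psi(v^k)+k\|g^k\|\le C$.

b) If $\hat v^k\in S$, then $\|v^k-\hat v^k\|\le C\omega_k$.

c) If $w^\ell\in\mathcal M$ for some $\ell\ge k$, then $\|v^k-\hat v^k\|^2\le C\big(\omega_k^2+k\psi(v^\ell)\big)$.

*Proof.* Take $u=v^\dagger$ in (3.4) and complete the square. For $N=k-m$ this gives

$$\|v^k-v^\dagger+\gamma N\eta\|^2+2\gamma Nf(v^k)+\gamma^2N^2\big(\|g^k\|^2-\|\eta\|^2\big)\le\|v^m-v^\dagger\|^2.\tag{4.1}$$

a) Let $m=0$ and $x=\|v^k-v^\dagger\|$. By Lemma 3.1 ii),

$$(x-\Lambda)_+^2+\gamma k\psi(v^k)+\gamma^2k^2\|g^k\|^2\le\|v^\dagger\|^2+\Lambda^2+2\gamma c_0(1+x).$$

This bounds $x$, and then the other two terms. The same bound applies at all earlier indices, so $f(v^j)\ge-C\delta^2$ for $j\le k$.

For the remaining parts, let $m$ attain the minimum in $\omega_k$. By (3.3), $\|v^m-v^\dagger\|\le C\omega_k$. Put $s_j=v^\dagger-\gamma(j-m)\eta$, and note that $\|s_k-\hat v^k\|\le\gamma\omega_k$.

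b) For $m\le j\le k$, the point $s_j$ lies on the segment $[v^\dagger,\hat v^k]\subset S$, so $f(s_j)=0$. The difference $h_j=v^j-s_j$ satisfies $h_{j+1}=h_j-\gamma\nabla f(v^j)$. For $j<k$, convexity and (3.2) give

$$\begin{aligned}\|h_{j+1}\|^2&\le\|h_j\|^2-2\gamma f(v^j)+\gamma^2\|\nabla f(v^j)\|^2\\&\le\|h_j\|^2-2\gamma f(v^{j+1})+\gamma^2\|\eta\|^2\le\|h_j\|^2+C\delta^2.\end{aligned}$$

Summing yields $\|h_k\|\le C\omega_k$, which proves b).

c) We have $Pg^\ell=\eta+P\nabla\psi(v^\ell)$. By (3.3) and Lemma 3.1 i),

$$\|g^k\|^2\ge\|Pg^\ell\|^2\ge\|\eta\|^2-2\kappa\|\eta\|\psi(v^\ell).$$

Inserting this in (4.1) gives

$$\|v^k-s_k\|^2\le\|v^m-v^\dagger\|^2+Ck\delta^2+2\kappa\gamma\Lambda\,k\psi(v^\ell).\qquad∎$$

*Proof of Theorem 4.1.* The quantity $\gamma k\|\eta\|$ is bounded, so Proposition 4.2 applies. For each fixed $m$ we have $\limsup\omega_k\le\|v_0^m-v^\dagger\|$, hence $\omega_k\to0$. Part a) gives $\psi(v^k)\to0$, and therefore $w^k\to w^\dagger$.

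i) Since $S^\circ$ is open in $v^\dagger+L$, we have $\hat v^k\in S$ for small $\delta$. Part b) gives $v^k\to\hat v$, and Lemma 2.1 i) gives $w^k\in\mathcal M$.

ii) Suppose that $w^\ell\in\mathcal M$ along a sequence $\delta\to0$, where either $\ell=k$, or $S$ is bounded and $\ell\ge k$. In both cases $v^\ell$ is bounded and $\operatorname{dist}(v^\ell,S)\to0$. In the first case this follows from a). In the second it follows from Lemma 3.1 iv), because $\|\nabla\psi(v^\ell)\|\le\|g^k\|+\delta\to0$.

Next, $\|\nabla f(v^\ell)\|\le\|g^k\|+\|\eta\|\le C/k$. As $f$ is convex and vanishes on $S$,

$$\tfrac12\psi(v^\ell)-C\delta^2\le f(v^\ell)\le\frac Ck\operatorname{dist}(v^\ell,S).$$

Thus $k\psi(v^\ell)\to0$, and c) gives $v^k\to\hat v$. But then $\psi(\hat v)=\lim\psi(v^k)=0$, which contradicts $\hat v\notin S$. ∎

**Remark 4.3 (Comparison with [1]).** Assumptions (H1) and (H2), the latter with a margin independent of $\delta$, put every cluster point of $\hat v^{k_\delta}$ in $S^\circ$. They are therefore a special case of part i).

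To see this, recall from [1] that the open ball of radius $r_0$ around $w^\dagger+z^\dagger$ is covered by the sets $w+\partial R_\alpha(w)$, $w\in\mathcal M$. Let

$$Z=\{z\in z^\dagger+T^\perp:\|z-z^\dagger\|<r_0\}.$$

Take $\bar z\in Z\cap\partial R_\alpha(w^\dagger)$ and $z\in Z$. Choose $w\in\mathcal M$ with $w^\dagger+z\in w+\partial R_\alpha(w)$. Monotonicity and (2.1) give

$$\|w-w^\dagger\|^2\le\langle z-\bar z,w-w^\dagger\rangle\le C\|z-\bar z\|\,\|w-w^\dagger\|^2,$$

so $w=w^\dagger$ when $z$ is near $\bar z$. Hence $Z\cap\partial R_\alpha(w^\dagger)$ is nonempty, open and closed in $Z$, and so $Z\subset\operatorname{ri}\partial R_\alpha(w^\dagger)$. Finally, $\|\gamma k_\delta X^\top\eta\|\le\alpha c_\delta/\|X\|$.

### 4.2 The consistency window

Theorem 4.1 does not decide the case $\hat v\in S\setminus S^\circ$. This case occurs at the end of the window, and also for all $k=o(1/\delta)$ when (H1) fails. Condition (L) allows a finer resolution.

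**Theorem 4.4 (Quantitative criterion).** Assume (L) and $S^\circ\ne\emptyset$. There are $C_*,\delta_*>0$ with the following property. Let $\|\varepsilon\|\le\delta\le\delta_*$ and $k\ge C_*\log(1/\delta)$, and suppose that

$$\Delta_k:=C_*\delta\big(\log(1/\delta)+\sqrt k\big)\le1 .$$

Then $\|w^k-w^\dagger\|\le C_*\delta$, and:

i) If $\hat v^k+\Delta_k(\mathbb B\cap L)\subset S$, then $w^k\in\mathcal M$.

ii) If $\operatorname{dist}(\hat v^k,S)>\Delta_k$, then $w^\ell\notin\mathcal M$ for every $\ell\ge k$.

*Proof.* The set $S$ is compact. Put $D=\operatorname{diam}S+1$ and $\Lambda=D+2$. We will choose $C_*\ge1$ large and then $\delta_*$ small.

*Error bound.* If a subspace $A$ meets the relative interior of a closed convex set $B$, then $\operatorname{dist}(z,A\cap B)\le C\operatorname{dist}(z,B)$ on bounded subsets of $A$ [17]. Apply this to the range of $X^\top$ and to $\partial R_\alpha(w^\dagger)$. Since $X^\top$ is injective and $-X^\top v\in\partial R_\alpha(W(v))$, condition (L) yields

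$$\operatorname{dist}(v,S)^2\le C\|W(v)-w^\dagger\|^2\le c_1\psi(v)\qquad\text{for }v\text{ near }S.\tag{4.2}$$

*Rates.* Use (3.4) for the noiseless iteration, with $N=1$ and $u$ the projection of $v_0^j$ on $S$. For large $j$, (4.2) gives

$$(1+2\gamma/c_1)\operatorname{dist}(v_0^{j+1},S)^2\le\operatorname{dist}(v_0^j,S)^2.$$

By (3.3), there is therefore $m\le C\log(1/\delta)$ with $\|v_0^m-v^\dagger\|\le\gamma\delta$. Hence $\|v^m-v^\dagger\|\le\gamma(m+1)\delta$.

For every $\ell\ge2m+1$, (3.5) now gives $\|\nabla\psi(v^\ell)\|\le3\delta$. By Lemma 3.1 iv), (4.2) applies to $v^\ell$ when $\delta$ is small. Combining it with $\psi(v)\le\|\nabla\psi(v)\|\operatorname{dist}(v,S)$, we get

$$\psi(v^\ell)\le9c_1\delta^2,\qquad\operatorname{dist}(v^\ell,S)\le3c_1\delta .$$

For large $C_*$ we have $k\ge2m+1$, which proves the bound on $\|w^k-w^\dagger\|$.

Suppose now that $\gamma k\|\eta\|\le\Lambda$, and that either $\hat v^k\in S$ or $w^\ell\in\mathcal M$ for some $\ell\ge k$. Proposition 4.2 gives

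$$\|v^k-\hat v^k\|+\operatorname{dist}(v^k,S)\le(C_1/C_*)\,\Delta_k,\tag{4.3}$$

where $C_1$ does not depend on $C_*$.

*Part i).* Fix $\bar v\in S^\circ$ and $\bar\varrho\in(0,1]$ with $-X^\top\bar v+\bar\varrho(\mathbb B\cap T^\perp)\subset\partial R_\alpha(w^\dagger)$. By hypothesis, $v'=\hat v^k+(\Delta_k/D)(\hat v^k-\bar v)$ lies in $S$. Moreover $\hat v^k=(1-s)v'+s\bar v$, with $s=\Delta_k/(D+\Delta_k)\ge\Delta_k/(D+1)$. Thus

$$-X^\top\hat v^k+s\bar\varrho\,(\mathbb B\cap T^\perp)\subset\partial R_\alpha(w^\dagger).$$

Since $\hat v^k\in S$, we have $\gamma k\|\eta\|\le\Lambda$, so (4.3) holds. For large $C_*$ it gives $\|X^\top(v^k-\hat v^k)\|\le c_*s\bar\varrho$, and Lemma 2.1 ii) applies.

*Part ii).* If $\gamma k\|\eta\|\le\Lambda$, the claim follows from (4.3) with $C_*\ge C_1$. Otherwise let $k'=\lfloor\Lambda/(\gamma\|\eta\|)\rfloor<k$. For small $\delta$ we have $\gamma k'\|\eta\|\ge D+1$. Hence $k'\ge C_*\log(1/\delta)$ and $\operatorname{dist}(\hat v^{k'},S)\ge2>\Delta_{k'}$. The first case applies to $k'$. ∎

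For a noise direction $e$, define the exit time of the half-line and the cone of inward directions by

$$\tau(e)=\sup\{t\ge0:v^\dagger-tPe\in S\},\qquad\mathcal K=\bigcup_{s>0}s\,(S^\circ-v^\dagger).$$

The cone $\mathcal K$ is convex and open in $L$. It equals $L$ exactly when (H1) holds.

**Corollary 4.5 (The window).** Assume (L) and $S^\circ\ne\emptyset$. Let $\varepsilon=\delta e$ with $\|e\|=1$ and $Pe\ne0$. There is $C_e$ such that the following hold for small $\delta$.

i) If $-Pe\in\mathcal K$, then $0<\tau(e)<\infty$ and

$$\begin{aligned}w^k\in\mathcal M&\quad\text{for }\ C_e\log(1/\delta)\le k\le\frac{\tau(e)}{\gamma\delta}-\frac{C_e}{\sqrt\delta},\\ w^k\notin\mathcal M&\quad\text{for }\ k\ge\frac{\tau(e)}{\gamma\delta}+\frac{C_e}{\sqrt\delta}.\end{aligned}$$

ii) If $-Pe\notin\overline{\mathcal K}$, then $w^k\notin\mathcal M$ for all $k\ge C_e\log(1/\delta)$.

*Proof.* Write $x(t)=v^\dagger-tPe$ and $\tau=\tau(e)$, so that $\hat v^k=x(\gamma k\delta)$. Given $c>0$, a large $C_e$ ensures $c\gamma k\delta>\Delta_k$ for all $k\ge C_e\log(1/\delta)$.

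In case i), $x(t_0)\in S^\circ$ for some $t_0\in(0,\tau)$. The radius of the largest ball of $v^\dagger+L$ centred at $x(t)$ and contained in $S$ is concave in $t\in[0,\tau]$. It is therefore at least $c\min(t,\tau-t)$ for some $c>0$. A hyperplane of $v^\dagger+L$ supporting $S$ at $x(\tau)$ cannot contain $x(t_0)$. After reducing $c$, this gives $\operatorname{dist}(x(t),S)\ge c(t-\tau)$ for $t>\tau$. Since $\Delta_k=O(\sqrt\delta)$ for $k\le2\tau/(\gamma\delta)$, Theorem 4.4 proves both claims.

In case ii), $S-v^\dagger\subset\overline{\mathcal K}$ gives $\operatorname{dist}(x(t),S)\ge t\operatorname{dist}(-Pe,\overline{\mathcal K})$. Apply Theorem 4.4 ii) at $k=\lceil C_e\log(1/\delta)\rceil$. ∎

For the $\ell_1$-norm, with $h=X^\top Pe$, the exit time is

$$\tau(e)=\min_{j:\,h_j\ne0}\frac{1-\operatorname{sign}(h_j)z_j^\dagger}{|h_j|}.$$

**Corollary 4.6 (Gaussian noise).** Assume (L), $S^\circ\ne\emptyset$ and $L\ne\{0\}$. Let $\varepsilon\sim\mathcal N(0,\sigma^2\mathrm{Id})$. Let the integers $k_\sigma$ satisfy $k_\sigma/\log(1/\sigma)\to\infty$ and $\sigma k_\sigma\to0$. Then

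$$\lim_{\sigma\to0}\mathbb P\big(w^{k_\sigma}\in\mathcal M\big)=\lim_{\sigma\to0}\mathbb P\big(w^k\in\mathcal M\text{ for some }k\ge k_\sigma\big)=\Theta,$$

where $\Theta$ is the standard Gaussian measure of $\mathcal K$ in $L$. Under (H1), $\Theta=1$. Otherwise $0<\Theta\le1/2$.

*Proof.* Write $\varepsilon=\sigma G$ with $G$ standard Gaussian. The boundary of a convex set is Lebesgue null. So almost surely one case of Corollary 4.5 applies, with $e=G/\|G\|$ and $\delta=\sigma\|G\|$. The indicators of both events converge to that of $\{-PG\in\mathcal K\}$, and dominated convergence gives the limits. If (H1) fails, the nonempty open convex cone $\mathcal K$ omits $0$ and hence lies in a half-space. ∎

In this setting, (H1) is necessary and sufficient for recovery with probability tending to one, even if an oracle chooses the stopping time after $k_\sigma$. It is not needed for recovery with positive probability.

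### 4.3 Model consistency of ADGD

In this subsection the iterates are those of (3.6). We apply the usual energy of the accelerated method in coordinates that move with the drift.

**Theorem 4.7 (Fixed inertial parameter).** Let $R$ be partly smooth at $w^\dagger$ relative to $\mathcal M$, let $S\ne\emptyset$, and fix $\theta>2$. As $\delta\to0$, suppose that $k=k_\delta$ satisfies

$$k\to\infty,\qquad k\delta\to0,\qquad\frac{\gamma k^2}{2(\theta+2)}\,P\varepsilon\to\xi .$$

i) If $u^\dagger-\xi\in S^\circ$, then $w^k,r^k\in\mathcal M$ for small $\delta$. If also $u^\dagger\in S^\circ$, there is $\underline k$ independent of $\delta$ such that $w^j,r^j\in\mathcal M$ for all $j\in[\underline k,k]$ and small $\delta$.

ii) If $u^\dagger-\xi\notin S$, then for every fixed $\underline k$ and small $\delta$, some $j\in[\underline k,k]$ has $r^j\notin\mathcal M$.

*Proof.* *Moving coordinates.* For $j\ge1$ put

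$$t_j=\frac{j+\theta-1}\theta,\qquad b_j=\gamma\sum_{i=1}^jt_i=\frac{\gamma j(j+2\theta-1)}{2\theta},\qquad a_j=\gamma\,\frac{j^2+(2\theta+1)j+2}{2(\theta+2)}.$$

Direct computation gives $a_1=b_1$ and $a_{j+1}=(1-1/t_{j+1})a_j+b_{j+1}/t_{j+1}$. In particular $a_j\le b_j$. By assumption, $a_k\eta\to\xi$, and $b_k\|\eta\|\le\Lambda$ for some fixed $\Lambda$. Define

$$s_j=u^\dagger-b_j\eta,\qquad x^j=u^j-u^\dagger+a_j\eta,\qquad h^j=u^{j-1}+t_j(u^j-u^{j-1})-s_j .$$

Write $t=t_{j+1}$, $v=v^{j+1}$ and $g=\nabla f(v)$. Since $(t_j-1)/t=(j-1)/(j+\theta)$, iteration (3.6) gives

$$h^j=v-s_j+(t-1)(v-u^j),\qquad h^{j+1}=h^j-\gamma tg,\tag{4.4}$$

$$x^{j+1}=(1-\tfrac1t)x^j+\tfrac1th^{j+1},\qquad v-u^\dagger+a_{j+1}\eta=(1-\tfrac1t)x^j+\tfrac1th^j+\gamma\eta.\tag{4.5}$$

Call an index $j$ *good* if $s_j\in S$ or $r^{j+1}\in\mathcal M$.

*Claim.* For each $\varrho\in(0,1]$ there are arbitrarily large $m$ such that the following holds for small $\delta$. If $m\le\ell\le k$ and all $j\in[m,\ell)$ are good, then

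$$\|x^\ell\|\le\varrho,\qquad\|h^\ell\|\le\varrho,\qquad\gamma t_\ell^2\psi(u^\ell)\le\varrho^2.\tag{4.6}$$

*Proof of the claim.* By Lemma 3.1 ii), there is $c>0$ such that $F=f+c\delta^2$ satisfies $F\ge\psi/2$ on the ball $u^\dagger+(\Lambda+2)\mathbb B$. Set

$$E_j=\gamma t_j^2F(u^j)+\tfrac12\|h^j\|^2.$$

Suppose that (4.6) holds at a good index $j\in[m,k)$, and that $2\gamma\delta\le1$. Then $u^j$ lies in this ball. So does $u^{j+1}$, by (4.5) and the bound $\|u^{j+1}-u^\dagger\|\le\|v-u^\dagger\|+\gamma\delta$. From (3.2) and (4.4),

$$\begin{aligned}E_{j+1}\le{}&\tfrac12\|h^j\|^2+\gamma t\big[F(v)+\langle g,s_j-v\rangle\big]\\&+\gamma t(t-1)\big[F(v)+\langle g,u^j-v\rangle\big]+\tfrac12\gamma^2t^2\|\eta\|^2 .\end{aligned}$$

By (3.1), the second bracket is at most $F(u^j)-\frac\alpha2\|w^j-r^{j+1}\|^2$.

If $s_j\in S$, the first bracket is at most $F(s_j)=c\delta^2$. Otherwise $r^{j+1}\in\mathcal M$. Comparing with $u^\dagger$ then bounds the first bracket by $c\delta^2+b_j\|\eta\|\|Pg\|$, and Lemma 3.1 i) gives

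$$\|Pg\|\le\tfrac{\kappa\alpha}2\|r^{j+1}-w^\dagger\|^2\le\kappa\alpha\|w^j-r^{j+1}\|^2+4\kappa F(u^j).$$

If $m\ge2\theta\kappa\Lambda$, the terms containing $\|w^j-r^{j+1}\|^2$ have a nonpositive sum. We also have

$$t(t-1)\le t_j^2,\qquad tb_j/t_j^2\le Ck,\qquad\|\eta\|\le C/k^2.$$

In both cases, therefore,

$$E_{j+1}\le(1+C_2/k)E_j+C_2(k\delta^2+k^{-2}),$$

with $C_2$ independent of $m$ and $\varrho$. If this holds at all indices from $m$ to $j$, then

$$E_{j+1}\le e^{C_2}\big(E_m+C_2(k^2\delta^2+k^{-1})\big).\tag{4.7}$$

For fixed $m$, the quantities $E_m$ and $x^m$ tend to their noiseless values as $\delta\to0$. By (3.7) and $u_0^m\to u^\dagger$, these values tend to zero along a subsequence of $m$. We can thus choose $m$, and then $\delta$, so that $\|x^m\|\le\varrho$ and the right side of (4.7) is at most $\varrho^2/2$.

Then (4.6) holds at $m$. It passes from a good index $j$ to $j+1$ by (4.7), the inequality $F(u^{j+1})\ge\psi(u^{j+1})/2$, and (4.5). This proves the claim.

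*Part i).* The segment $\Sigma=\{u^\dagger-s\xi:\frac14\le s\le1\}$ is a compact subset of $S^\circ$. By Lemma 2.1 i), there is $\varrho\in(0,1]$ such that $W(v)\in\mathcal M$ whenever $\operatorname{dist}(v,\Sigma)\le2\varrho$. Take $m$ from the claim.

For small $\delta$ we have $u^\dagger-a_k\eta\in S$, and $b_j\le a_k$ for all $j\le k/2$. These indices therefore satisfy $s_j\in S$ and are good.

For $k/2<j<k$ we have $a_{j+1}/a_k\in[\frac14,1]$. If all indices in $[m,j)$ are good, the claim and (4.5) place $v^{j+1}$ within $\varrho+o(1)$ of $\Sigma$, uniformly in $j$. Hence $r^{j+1}\in\mathcal M$, and $j$ is good. By induction, $r^k\in\mathcal M$ and $\|x^k\|\le\varrho$, which also gives $w^k\in\mathcal M$.

If $u^\dagger\in S^\circ$, use the whole segment $0\le s\le1$. The same argument applies from $j=m$ on, and we take $\underline k=m+1$.

*Part ii).* Suppose that $r^j\in\mathcal M$ for all $j\in[\underline k,k]$, along a sequence $\delta\to0$. Then the claim applies with $\ell=k$ for every $\varrho$. Hence $u^k\to u^\dagger-\xi$ and $\psi(u^k)\to0$, so $u^\dagger-\xi\in S$. ∎

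For $\varepsilon=\delta e$, $u^\dagger\in S^\circ$ and a finite exit time $\tau$ of $u^\dagger-tPe$ from $S$, both primal sequences are consistent from a fixed index up to

$$k=(1+o(1))\sqrt{\frac{2(\theta+2)\tau}{\gamma\delta}}.$$

Part ii) shows that this constant is exact for the sequence $r^k$. We make no claim about the accelerated iterates after that time.

## 5 Local characterization of the regularization error

We return to DGD and assume (H1), but not (L). Write $d(v)=\|Q(v-v^\dagger)\|$. By Lemma 2.1 i), Lemma 3.1 iii) and the openness of $S^\circ$, there are $r>0$ and $\mu\in(0,1/\gamma]$ such that

$$W(v)\in\mathcal M,\qquad v^\dagger+P(v-v^\dagger)\in S,\qquad\psi(v)\ge\tfrac\mu2d(v)^2\qquad\text{whenever }\|v-v^\dagger\|\le r.\tag{5.1}$$

On this ball, $d(v)=\operatorname{dist}(v,S)$, and hence

$$\|\nabla\psi(v)\|\ge\tfrac\mu2d(v),\qquad\|W(v)-w^\dagger\|\le\tfrac{\|X\|}\alpha d(v).\tag{5.2}$$

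For the $\ell_1$-norm, let $I=\operatorname{supp}w^\dagger$, and let $\sigma_I$ be the least nonzero singular value of the submatrix $X_I$. One can then take

$$r=\frac{\min\{1-\|z^\dagger_{I^c}\|_\infty,\ \alpha\min_{i\in I}|w_i^\dagger|\}}{\max_j\|X_j\|},\qquad\mu=\frac{\sigma_I^2}\alpha .$$

**Theorem 5.1 (Noise threshold and regularization error).** Assume (H1), let $r,\mu$ be as in (5.1), and put

$$\underline k=\Big\lfloor\frac{8\|v^\dagger\|}{\gamma\mu r}\Big\rfloor+1,\qquad\bar\delta=\frac{\mu r^2}{16\|v^\dagger\|+2r},\qquad\rho=(1+\gamma\mu)^{-1/2}.$$

i) If $\delta\le\bar\delta$, then $\underline k\le r/(2\gamma\delta)$. Every $k\in[\underline k,r/(2\gamma\delta)]$ satisfies

$$w^k\in\mathcal M,\qquad\|w^k-w^\dagger\|\le\frac{\|X\|}\alpha\Big(r\rho^{\,k-\underline k}+\frac{4\|Q\varepsilon\|}\mu\Big).$$

ii) Fix $\beta>1$, and let $k_*$ be the first index with $\|Xw^k-y_\delta\|\le\beta\delta$. For small $\delta$,

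$$k_*=O(\log(1/\delta)),\qquad w^{k_*}\in\mathcal M,\qquad\|w^{k_*}-w^\dagger\|\le\frac{2(1+\beta)\|X\|}{\alpha\mu}\,\delta .$$

*Proof.* *Entry time.* Let $K$ be the first index with $\|v_0^K-v^\dagger\|\le r/2$. If $K\ge1$, we claim that

$$\|\nabla\psi(v_0^{K-1})\|\ge\mu r/8.\tag{5.3}$$

If $v_0^{K-1}$ lies in the ball of (5.1), then (3.3) gives $d(v_0^{K-1})\ge r/4$, and (5.2) applies. Otherwise the step from $v_0^{K-1}$ has length at least $r/2$, and we use $\gamma\mu\le1$.

By (3.5) with $m=0$ and $\delta=0$, we have $\gamma(K-1)\|\nabla\psi(v_0^{K-1})\|\le\|v^\dagger\|$. Hence $K\le\underline k$. By (3.3),

$$\|v^k-v^\dagger\|\le r\qquad\text{for }K\le k\le r/(2\gamma\delta).\tag{5.4}$$

Since $2\gamma\underline k\le r/\bar\delta$, this proves the consistency claim in i).

*Error.* Let $v$ lie in the ball and put $v^+=v-\gamma\nabla\psi(v)$. By nonexpansiveness, $v^+$ also lies in the ball. Inequality (3.4) for $\psi$, with $N=1$ and $u=v^\dagger+P(v-v^\dagger)$, gives $(1+\gamma\mu)d(v^+)^2\le d(v)^2$. In the range (5.4) we therefore have

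$$d(v^{k+1})\le\rho\,d(v^k)+\gamma\|Q\varepsilon\|.$$

Since $1-\rho\ge\gamma\mu/4$, iterating this inequality and using (5.2) completes i).

*Discrepancy principle.* For $\varepsilon=0$, the same recursion and (3.3) give $\|v_0^m-v^\dagger\|\le2r\rho^{m-\underline k}$ for $m\ge\underline k$. Choose $m=O(\log(1/\delta))$ so that this is at most $\gamma\delta$. Then (3.5) gives

$$k_*\le m+\big\lceil(m+1)/\sqrt{\beta^2-1}\,\big\rceil.$$

For each of the finitely many $k<K$, we have $g^k\to\nabla\psi(v_0^k)$ as $\delta\to0$. This limit has norm at least $\mu r/8$, by (5.3) and (3.3). Hence $k_*\ge K$ for small $\delta$, and (5.4) applies to $k_*$. The error bound follows from (5.2) and $\|\nabla\psi(v^{k_*})\|\le(1+\beta)\delta$. ∎

For comparison, the error bound used in [1] is $O(\delta^{1/2})$ after order $1/\delta$ steps. The local analysis there assumes an affine manifold and $\ker X\cap T=\{0\}$. Theorem 5.1 needs neither assumption.

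## 6 A degenerate example

Take

$$R=\|\cdot\|_1,\qquad X=\begin{pmatrix}1&a\\0&1\end{pmatrix},\qquad w^\dagger=(1,0),\qquad a>\frac1{1+\alpha}.$$

In the variable $z=-X^\top v$, the certificate set is $\{1+\alpha\}\times[-1,1]$. Noiseless DGD reads

$$z_1^+=z_1+\gamma(1-w_1)-\gamma aw_2,\qquad z_2^+=z_2+\gamma a(1-w_1)-\gamma(1+a^2)w_2,$$

where $w_i=\operatorname{sign}(z_i)(|z_i|-1)_+/\alpha$.

Since $\gamma(1+a^2)<\alpha$, the region $\{z_1\le1+\alpha,\ z_2\ge0\}$ is invariant, and so is its subset where $z_2>1$. If $z_2\le1$ held forever, then $z_2=az_1\to a(1+\alpha)>1$, which is impossible. Thus $z_2>1$ from some index on, and $z^\dagger=(1+\alpha,1)$. Assumption (H1) fails, and all late noiseless iterates have the wrong support.

Now let $\varepsilon=\delta e$ with $\|e\|=1$. Then $-X^\top\hat v^k=(1+\alpha,\ 1+\gamma k\delta e_2)$, and Corollary 4.5 gives two outcomes for small $\delta$.

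- If $e_2<0$, the support is correct from $O(\log(1/\delta))$ iterations until $2/(\gamma\delta|e_2|)+O(\delta^{-1/2})$, and wrong afterwards.
- If $e_2>0$, it is wrong at every iteration after $O(\log(1/\delta))$.

Under Gaussian noise, $\Theta=1/2$. Small noise can therefore produce a long consistent window in a problem where the noiseless method does not identify the model.

## 7 Conclusions

For small noise, model consistency of dual gradient descent is decided by the position of $v^\dagger-\gamma kP\varepsilon$ relative to the set of dual certificates. This criterion determines the end of the consistency window and the limiting probability of recovery. Its counterpart for the accelerated method holds with a fixed inertial parameter.

Some questions remain. As in [1], the point $v^\dagger$ is defined through the noiseless iteration and is not given in closed form. When (H1) fails, we do not describe the first $O(\log(1/\delta))$ iterates. For ADGD, we do not decide whether the iterates return to the model after their first exit.
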